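# The Exact Tolerance in the Concentration of Empirical Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett, Mendelson and Philips proved that, over a star-shaped Bernstein class, the risk of the empirical minimizer is trapped between the approximate maximizers of $\psi(r)=\xi_n'(r)-r$, where $\xi'_n(r)=\mathbb E\sup\{Pf-P_nf: Pf=r\}$. Their tolerance involves a structural fixed point and a factor $\sqrt{\log n}$. We determine the optimal tolerance, including its leading constant. At fixed confidence it is $\tau\sqrt{2\log(1+M/\tau)}$ to first order, where $M=\sup\psi$ and $\tau$ is an explicit local standard deviation. The underlying inequality needs neither a fixed point nor a Bernstein condition. A version for arbitrary bounded classes with penalties gives the exact concentration rate under the quadratic second order margin condition of van de Geer and Wainwright.

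**Keywords:** empirical risk minimization, concentration of the excess risk, star-shaped classes, local complexity, lower bounds.

## 1 Introduction

Most guarantees for empirical risk minimization are upper bounds, given by a fixed point of a local complexity [1, 10]. A finer question is where the risk of the minimizer actually lies. Bartlett, Mendelson and Philips [3] (see also [2, 4]) slice the class according to risk and ask which slice has the smallest expected empirical minimum. The risk of the minimizer is then located among the slices that are optimal up to some tolerance. The strength of such a result lies in the size of the tolerance.

Chatterjee [7] used a related principle for Gaussian least squares over convex sets. Van de Geer and Wainwright [14] treated general penalized minimizers under a second order margin condition, and Saumard [13] treated regression with random design. The general bounds in [13, 14] also contain a term $\log n$. It is noted in [14] that this term can be removed when the localized supremum is concave for every sample.

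We show that without such structure a logarithm is unavoidable, and we identify it. It counts the slices that can fluctuate independently, and their number need not grow with $n$.

Our setting is as follows. The variables $X_1,\dots,X_n$ are independent with law $P$, and $P_n$ is their empirical measure. The class $F$ consists of functions with $|f|\le b$ and $Pf\ge0$, such as excess losses. A function $\hat f\in F$ is a $\rho$-approximate empirical minimizer if $P_n\hat f\le\inf_FP_nf+\rho$. Every class over which we take a supremum is assumed to have a countable subclass that is sequentially dense for pointwise convergence. Put $F_r=\{f\in F:Pf=r\}$, and let $I$, assumed nonempty, be the set of levels $r>0$ with $F_r\neq\emptyset$. For $r\in I$ define

$$W(r)=\sup_{f\in F_r}(-P_nf),\qquad \psi(r)=\mathbb EW(r)=\xi_n'(r)-r,\qquad M=\sup_{I}\psi .$$

The main result of [3], Theorem 7 there, concerns star-shaped $(\beta,B)$-Bernstein classes. Its tolerance is

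$$\epsilon_0=\rho+c\left(\max\{M,r'^\beta\}\frac{(B+b)(x+\log n)}n\right)^{1/2},\tag{1}$$

where $\rho<r'/2$ and

$$r'=\max\left\{\inf\{r>0:\xi'_n(r)\le r/4\},\ \frac{cb(x+\log n)}n,\ c\Big(\frac{B(x+\log n)}n\Big)^{1/(2-\beta)}\right\}.$$

With probability $1-e^{-x}$, the risk $P\hat f$ is at most the larger of $1/n$ and the right end of $\{\psi\ge M-\epsilon_0\}$. Under a condition on the functions of risk $O(1/n)$, it is also at least the left end of this set.

In the same setting, suppose that $\psi(s)=M$. We prove that with probability $1-2e^{-x}$ the risk $r=P\hat f$, if it is at least $b/n$, satisfies

$$M-\psi(r)\le\rho+\tau(r)\sqrt{2x+2\log\Big(1+\frac M{\tau(r)}\frac{|r-s|}{\max\{r,s\}}\Big)}+\tau(s)\sqrt{2x}+C\Big(\tau(r)+\frac{bx}n\Big).$$

Here $\tau(r)$, defined in (3), is of order $\sqrt{(Br^\beta+br+bM)/n}$. Both $r'$ and $\log n$ have disappeared. Section 3 proves this bound and a form of it without the Bernstein condition. Section 4 shows that neither square-root term can be multiplied by a constant smaller than one. Section 5 removes star-shapedness.

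## 2 Preliminaries

**Definition 1.** *A class $F$ is star-shaped if $\alpha f\in F$ whenever $f\in F$ and $\alpha\in[0,1]$. For $0<\beta\le1\le B$, it is $(\beta,B)$-Bernstein if $Pf^2\le B(Pf)^\beta$ on $F$.*

The Bernstein property passes to the star hull $\{\alpha f:f\in F,\ \alpha\in[0,1]\}$. If $F$ is star-shaped, then $I$ is an interval with left end $0$. Since $\psi(r)\ge-r$, we then have $0\le M\le b$. Moreover $(r/t)F_t\subset F_r$ for $r\le t$, so that, as in [3],

$$W(r)\ge (r/t)\,W(t)\qquad\text{for } r\le t \text{ in } I.\tag{2}$$

We need Talagrand's inequality in the following form. With $\sqrt2\,\tau$ in place of $\tau$ it follows from Klein and Rio [9]. Since we keep track of leading constants, we go through the entropy argument of Rio [12], Bousquet [6] and Klein [8]. The lemma is only a tool, and we do not count it among our results.

**Lemma 1.** *Let $G$ be a class on which $\|f-Pf\|_\infty\le b'$ and $\operatorname{var}f\le\sigma^2$. Let $Z=\sup_G(P-P_n)f$, suppose that $\mathbb EZ\le\xi$, and put $\tau=(\sigma+\sqrt{\sigma^2+4b'\xi})/(2\sqrt n)$. Then $\sigma^2+b'\xi\le n\tau^2\le\sigma^2+2b'\xi$, and for $x>0$ and either sign,*

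$$\Pr\{\pm(Z-\mathbb EZ)>\tau\sqrt{2x}+5b'x/n\}\le e^{-x}.$$

**Proof:** The first claim follows from $n\tau^2=\sigma\sqrt n\,\tau+b'\xi$ and $\sigma^2\le\sigma\sqrt n\,\tau\le(\sigma^2+n\tau^2)/2$.

For the second we may assume that $b'=1$, that $\tau>0$ and, by approximation, that $G$ is finite. Put $V=n^2\tau^2$ and $a=\sigma/(\sqrt n\,\tau)\le1$, so that $n\sigma^2=a^2V$ and $n\xi=(1-a)V$. Write $U=nZ=\max_g\sum_jg(X_j)$, where $g=Pf-f$. Let $U_i$ be this maximum with the $i$-th term left out, attained at a function $g_i$ that does not depend on $X_i$. Put $\delta_i=U-U_i$ and $Y_i=g_i(X_i)$. Then

$$-1\le Y_i\le\delta_i\le1,\qquad \sum_i\delta_i\le U,$$

and, given the other observations, $Y_i$ is centered with variance at most $\sigma^2$.

Fix $|\lambda|<1/5$ and set

$$\nu=e^{|\lambda|},\qquad\Lambda(\lambda)=\log\mathbb Ee^{\lambda(U-\mathbb EU)},\qquad Q=\frac{\sum_i\mathbb E[e^{\lambda U_i}\delta_i^2]}{\mathbb Ee^{\lambda U}}.$$

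The modified logarithmic Sobolev inequality ([11]; [5, Theorem 6.6]) states that

$$(\lambda\Lambda'-\Lambda)\,\mathbb Ee^{\lambda U}\le\sum_i\mathbb E\big[e^{\lambda U}(e^{-\lambda\delta_i}+\lambda\delta_i-1)\big].$$

The $i$-th integrand equals $e^{\lambda U_i}\int_0^{\lambda\delta_i}te^t\,dt$. Hence $\lambda\Lambda'-\Lambda\le\lambda^2\nu Q/2$.

Since $(\delta_i-Y_i)(1-\delta_i)\ge0$ and $|1-e^{\lambda\delta_i}|\le(\nu-1)|\delta_i|$,

$$\delta_i^2\le\delta_i-Y_i+\delta_iY_i\le\delta_ie^{\lambda\delta_i}+(\nu-1)\delta_i^2-Y_i+\delta_iY_i .$$

Multiply by $e^{\lambda U_i}$, sum over $i$, take expectations, and apply Cauchy–Schwarz to the last term. This gives

$$Q\le(1-a)V+|\Lambda'|+(\nu-1)Q+a\sqrt{\nu VQ}.$$

Bounding the last term by $a(V+\nu Q)/2$ and dividing by $1-a/2$, we obtain $(4-3\nu)Q\le V+2|\Lambda'|$. Also $4-3\nu\ge\nu(1-4|\lambda|)$.

Therefore $k(u)=\Lambda(\pm u)$, which is nonnegative and nondecreasing, satisfies $(1-4u)(uk'-k)\le u^2(V/2+k')$ on $(0,1/5)$. It follows that $\big((1-5u)k/u\big)'\le V/2$, and so $k(u)\le Vu^2/(2(1-5u))$. The sub-gamma tail bound [5, Section 2.4] gives $\Pr\{\pm(U-\mathbb EU)>\sqrt{2Vx}+5x\}\le e^{-x}$. ■

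## 3 Concentration at the scale of the minimizer

In this section $F$ is star-shaped. Let $\sigma\ge0$ be a function on $(0,b]$ such that $\sigma(r)/r$ is nonincreasing and $\operatorname{var}f\le\sigma^2(r)$ on $F_r$. This is no restriction, because the supremum of the standard deviations on $F_r$, extended by zero outside $I$, has both properties. For a $(\beta,B)$-Bernstein class we always take $\sigma^2(r)=Br^\beta$. Define

$$\tau(r)=\frac{\sigma(r)+\sqrt{\sigma^2(r)+4(b+\min\{r,b\})(r+M)}}{2\sqrt n}.\tag{3}$$

Then $\tau(r)/r$ is nonincreasing. Since $\xi_n'(r)\le r+M$, Lemma 1 gives

$$\Pr\{\pm(W(r)-\psi(r))>\tau(r)\sqrt{2x}+10bx/n\}\le e^{-x}.\tag{4}$$

We measure the distance between two levels by

$$d(r,t)=\left|\int_r^t\frac{M\,du}{u\,\tau(u)}\right|.$$

The reason is that a single level controls all higher levels within distance one of it.

**Lemma 2.** *Let $r\le t$ be levels in $I$ with $d(r,t)\le1$, and let $T\le M$. If $W(t)\ge T$, then $W(r)\ge T-\tau(r)$.*

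**Proof:** For $u\ge r$ we have $\tau(u)\le u\tau(r)/r$, so $1\ge d(r,t)\ge M(1-r/t)/\tau(r)$. By (2),

$$W(r)\ge T-(1-r/t)T\ge T-(1-r/t)M\ge T-\tau(r).\qquad ■$$

We can now state the main result.

**Theorem 1.** *Let $F$ be star-shaped and bounded by $b$. Fix $s\in I$, $\rho\ge0$ and $x\ge1$, and put*

$$\ell(r)=\log\big(1+\min\{d(r,s),d(r,b)\}\big).$$

*With probability at least $1-2e^{-x}$, every $\rho$-approximate empirical minimizer with $r=P\hat f>0$ satisfies*

$$\psi(s)-\psi(r)\le\rho+\tau(r)\Big(\sqrt{2(x+\ell(r))}+3\Big)+\tau(s)\sqrt{2x}+\frac{70\,b\,(x+\ell(r))}n.\tag{5}$$

**Proof:** Set $T=\psi(s)-\tau(s)\sqrt{2x}-10bx/n-\rho$, and note that $T\le M$. By (4), $W(s)\ge T+\rho$ with probability at least $1-e^{-x}$. On this event every $\rho$-approximate minimizer of positive risk satisfies $W(P\hat f)\ge-P_n\hat f\ge T$.

Put $z(r)=(\sqrt{x+\ell(r)}+\sqrt2)^2\le6(x+\ell(r))$ and

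$$A=\{r\in I:\ \psi(r)+\tau(r)\sqrt{2z(r)}+10bz(r)/n<T-\tau(r)\}.$$

Every $r\in I\setminus A$ satisfies (5). It therefore suffices to show that, with probability at least $1-e^{-x}$, we have $W<T$ throughout $A$.

For an integer $k\ge1$ let $A_k=\{r\in A:k\le e^{\ell(r)}<k+1\}$. Each of its points has distance in $[k-1,k)$ from $s$ or from $b$. Hence $A_k$ is a union of at most three sets of $d$-diameter at most one. Let $A'$ be one of them. Choose a nonincreasing sequence $r_j\in A'$ tending to $\inf A'$, constant if the infimum is attained.

If $W(t)\ge T$ for some $t\in A'$, then Lemma 2 gives $W(r_j)\ge T-\tau(r_j)$ for all large $j$. By (4) and the definition of $A$, the $j$-th of these events has probability at most $e^{-z(r_j)}$. Fatou's lemma now bounds the probability that $W\ge T$ somewhere on $A'$ by

$$\exp\big(-(\sqrt{x+\log k}+\sqrt2)^2\big)\le e^{-x-2}\,k^{-1}e^{-2\sqrt{2\log k}} .$$

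The sum over all $k$ and $A'$ is at most

$$3e^{-x-2}\Big(1+\int_0^\infty e^{-2\sqrt{2u}}\,du\Big)=\tfrac{15}4\,e^{-x-2}<e^{-x}.\qquad ■$$

The comparison with a reference level and the union bound over levels come from [2, 3]. The gain here comes from the metric $d$, and from choosing the test levels inside $A$, which requires no regularity of $\psi$.

For Bernstein classes the logarithm can be evaluated. Write

$$\theta(r)=\frac{|r-s|}{\max\{r,s\}},\qquad m(r)=\frac{M\theta(r)}{\tau(r)}.$$

In the next two statements, $c_1>0$ is arbitrary and $C$ depends only on $\beta$ and $c_1$.

**Corollary 1.** *Suppose in addition that $F$ is $(\beta,B)$-Bernstein. On the event of Theorem 1, if $r=P\hat f\ge c_1b/n$, then*

$$\psi(s)-\psi(r)\le\rho+\tau(r)\sqrt{2x+2\log(1+m(r))}+\tau(s)\sqrt{2x}+C\Big(\tau(r)+\frac{bx}n\Big).\tag{6}$$

**Proof:** Now $\tau$ is nondecreasing. With $m=m(r)$, we claim that

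$$e^{\ell(r)}\le C(1+m)\log(e+m).\tag{7}$$

If $s/r\in[1/2,2]$, then $\tau\ge\tau(r)/2$ between $r$ and $s$, and $|\log(r/s)|\le2\theta(r)$. So $d(r,s)\le4m$, and (7) holds.

Otherwise $m_0=M/\tau(r)\le2m$, and we estimate $d(r,b)$. Put $q(t)=Bt^\beta+bt$. By Lemma 1,

$$q(t)+bM\le n\tau^2(t)\le4(q(t)+bM).$$

If $q(r)\ge bM$, then $\tau^2(t)\ge(t/r)^\beta\tau^2(r)/8$ for $t\ge r$, and integration gives $d(r,b)\le6m_0/\beta$. If $q(r)<bM$, then $r<M$. The preceding case applies at the level $M$, so

$$d(r,b)=d(r,M)+d(M,b)\le m_0\log(M/r)+6m_0/\beta.$$

Here $m_0^2\ge nM/(8b)\ge c_1M/(8r)$. This proves (7).

Let $L=x+\log(1+m)$. Then $L\ge\log(e+m)$, so (7) gives $x+\ell(r)\le L+\log L+C$. Consequently $\sqrt{x+\ell(r)}\le\sqrt L+C$. Finally, $\ell(r)\le C(1+m)$ and $bm/n\le bM/(n\tau(r))\le\tau(r)$. Substituting in (5) proves (6). ■

To compare with (1), we state a version with a single tolerance. Call $R\in(0,b]$ *localizing* if either $I\subset(0,R]$, or $R\in I$ and

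$$\xi_n'(R)+\sqrt{2(BR^\beta+4bR)x/n}+10bx/n+\rho<R.\tag{8}$$

**Corollary 2.** *Let $F$ be as in Corollary 1, let $R$ be localizing, and put*

$$\epsilon=\rho+\tau(R)\sqrt{2\log\Big(1+\frac M{\tau(R)}\Big)}+C\Big(\tau(R)\sqrt x+\frac{bx}n\Big).\tag{9}$$

1. *With probability at least $1-3e^{-x}$, every $\rho$-approximate empirical minimizer satisfies $P\hat f<c_1b/n$ or $\psi(P\hat f)\ge M-\epsilon$.*
2. *If $\mathbb E\sup\{(P-P_n)f:f\in F,\ Pf\le c_1b/n\}<M-\epsilon$, then with probability at least $1-4e^{-x}$ every such minimizer satisfies $\psi(P\hat f)\ge M-\epsilon$.*

**Proof:** Under (8), Lemma 1 gives $W(R)<-\rho$ with probability at least $1-e^{-x}$. By (2), this implies $W(t)<-\rho$ for all $t\ge R$. Since $0\in F$, it follows that $P\hat f<R$. Likewise $\psi(t)<0$ for $t\ge R$.

Thus, for either kind of localizing level, we may assume that $P\hat f\le R$, and we may choose $s\le R$ with $\psi(s)\ge M-b/n$. The first claim follows from (6), because $u\mapsto u^2\log(1+M/u)$ is nondecreasing.

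For the second, apply Lemma 1 to $\{f\in F:Pf\le\min\{c_1b/n,R\}\}$. With probability at least $1-e^{-x}$, all these functions satisfy

$$-P_nf\le(P-P_n)f<M-\epsilon+\tau(R)\sqrt{2x}+10bx/n.$$

For $C$ large the right side is at most the threshold $T$ in the proof of Theorem 1. Since $W(s)\ge T+\rho$ on the event used there, none of these functions is a $\rho$-approximate minimizer. ■

The level $R=\min\{2r',b\}$ is localizing when the constant in $r'$ is large. Indeed, if $2r'\in I$, then $\xi_n'(R)\le R/4$, $\rho<R/4$, and the other two terms of (8) add up to at most $R/2$. Moreover $M/\tau(R)\le\sqrt n$. So, in the normalization $b=1$, (9) is at most a constant multiple of (1), and we recover Theorem 7 of [3]. The constant in this comparison can be made independent of $\beta$ by using $d(r,b)\le\sqrt n\log(b/r)$ in place of (7).

## 4 Sharpness of the tolerance

Throughout this section $b=1$, the parameters $\beta$, $B$ and $\eta\in(0,1/4)$ are fixed, and limits are taken as $n\to\infty$. We will place many independent competitors slightly below the peak of $\psi$. They must be spaced so that passing to the star hull hardly raises their expected heights.

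The first lemma adapts the idea of [3, Lemma 3], where functions are altered on sets of $n$ points.

**Lemma 3.** *Let $g\le h$ be functions on a finite probability space $\Omega$, with $\|g\|_\infty\le1$, $\|h\|_\infty<1$, $\mathbb Eh>0$ and $\mathbb Eh^2<B(\mathbb Eh)^\beta$. Give $\Omega\times\{1,\dots,N\}$ the product measure $P$ that is uniform in the second coordinate. For all large $N$ there is a finite $(\beta,B)$-Bernstein class $G(g,h)$, bounded by $1$, whose members all have mean $\mathbb Eh$, and such that $\min_{G(g,h)}P_nf=P_ng$ for every sample.*

**Proof:** For $J\subset\{1,\dots,N\}$ with $|J|=n$, set

$$f_J(\omega,i)=g(\omega)+\frac{h(\omega)-g(\omega)}{1-n/N}\,\mathbf 1\{i\notin J\}.$$

Then $Pf_J=\mathbb Eh$ and $f_J\ge g$. Equality holds on the sample if $J$ contains its second coordinates. As $N\to\infty$, $f_J$ tends uniformly to $h$ off $\Omega\times J$, and $Pf_J^2\to\mathbb Eh^2$, uniformly in $J$. ■

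Finitely many such classes can be built with a common $N$. Constant $g$ and $h$ give a class at level $h$ on which $\max(-P_nf)$ always equals $-g$.

**Lemma 4.** *Let $r,M\to0$ be positive, let $\tau=\tau(r)$ be given by (3), and let $L\to\infty$ with $\tau\sqrt L=o(M+r)$. Let $\mu\in[M-\tau\sqrt{2L},M]$ and $t_0,\dots,t_{K-1}\in[r,2r]$. For large $n$ there are classes $G_j$ as in Lemma 3, with means $t_j$, such that*

$$\max_{G_j}(-P_nf)=\mu+\zeta_j,$$

*where the $\zeta_j$ are independent, identically distributed and centered, and satisfy*

$$\sum_{k\ge0}\mathbb E(\zeta_0-k\tau)_+\le\tau,\qquad \Pr\{\pm\zeta_0>(1-2\eta)\tau\sqrt{2L}\}\ge e^{-(1-\eta)L}.\tag{10}$$

**Proof:** Put $p=n\tau^2\to0$ and $a=\sqrt{Br^\beta/p}\le1$. By (3), $(1-a)p=(1+r)(r+M)$. Take independent events $E_j$ of probability $p$, and define

$$g_j=-\mu-(1-\eta)(\mathbf 1_{E_j}-p),\qquad h_j=t_j-a(1-\eta)(\mathbf 1_{E_j}-p).$$

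Since $r+\mu=(1-o(1))(r+M)$, for large $n$ we have

$$h_j-g_j\ge r+\mu-(1-\eta)(1+r)(r+M)\ge0.$$

Both functions are bounded by $1-\eta+o(1)$, and $\mathbb Eh_j^2\le4r^2+(1-\eta)^2Br^\beta<Bt_j^\beta$. So we may take $G_j=G(g_j,h_j)$. Then $\zeta_j=(1-\eta)(S_j-np)/n$, where the $S_j$ are independent binomial $(n,p)$ variables.

We have $\mathbb E\zeta_0^2\le\tau^2$, and hence $\mathbb E(\zeta_0)_+\le\tau/2$. Together with $\sum_{k\ge1}(z-k\tau)_+\le z^2/(2\tau)$, this gives the first part of (10).

Since $M+r\le p$, our assumption implies $L=o(np)$. Let $u=(1-\eta)\sqrt{2L}$. By Stirling's formula, each integer $k$ with $\pm(k-np)/\sqrt{np}\in[u,u+1]$ has binomial probability $(np)^{-1/2}e^{-(1+o(1))u^2/2}$. Summing over these integers,

$$\Pr\{\pm\zeta_0\ge(1-\eta)^2\tau\sqrt{2L}\}\ge e^{-(1+o(1))(1-\eta)^2L},$$

which gives the second part. ■

If $\psi(s)=M$, the deficit $M-\psi(r)$ can never exceed

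$$\Delta=\begin{cases}M+r,& r>s,\\ M(1-r/s),& r<s,\end{cases}$$

by $\psi(r)\ge-r$ and (2). The next theorem shows that the main term of (6) is attained when it is small compared with this trivial bound.

**Theorem 2.** *Let $r\ne s$ and $M$ be positive sequences tending to zero, and let $x\ge1$ be any sequence. Put $\tau=\tau(r)$, $\theta=\theta(r)$, $m=m(r)$ and $L=x+\log(1+m)$. Suppose that $L\to\infty$ and $\tau\sqrt L=o(\Delta)$.*

*For large $n$ there is a star-shaped $(\beta,B)$-Bernstein class, bounded by $1$, with $\sup\psi=\psi(s)=M$ and the following property. With probability at least $1-\exp(-e^{\eta L/2-x})$, every empirical minimizer satisfies*

$$r\le P\hat f\le re^{2\theta/L}\qquad\text{and}\qquad M-\psi(P\hat f)\ge(1-3\eta)\,\tau\sqrt{2L}.$$

**Proof:** Apply Lemma 4 with

$$\mu=M-(1-2\eta)\tau\sqrt{2L},\qquad K=\lceil m/L\rceil,\qquad t_j=re^{2j\tau/M}\le re^{2\theta/L}.$$

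For large $n$ we have $-r\le\mu\le M-\tau$. Let $F$ be the star hull of $G(-M',s)\cup\bigcup_jG_j$, where $M'\in[-s,M]$ is chosen below. The classes $G_j$ contribute to $W(t)$ the quantity

$$W_0(t)=\max_{j:\,t_j\ge t}\,(t/t_j)(\mu+\zeta_j).$$

If $K>1$, then $M\ge m\tau>L\tau$, so $\mu\ge M/2$ for large $n$. Writing $y=2k\tau/M$, we then have, for $k\ge0$,

$$e^{-y}(\mu+\zeta)=\mu+e^{-y}\big(\zeta-\mu(e^y-1)\big)\le\mu+(\zeta-k\tau)_+.$$

By (10), for every $i$,

$$\mathbb E\max\{\mu,W_0(t_i)\}\le\mu+\tau.\tag{11}$$

When $K=1$, (11) is immediate from (10).

If $r<s$, choose $M'=M$. For large $n$ we have $t_i/s\le(1-\theta)e^{2\theta/L}\le1-\theta/4$. Hence $\psi(s)=M$. The contribution of $G(-M,s)$ to $W(t_i)$ is $t_iM/s\le M-\Delta/4\le\mu$. So (11) gives $\psi(t_i)\le\mu+\tau$.

If $r>s$, then $W(t_i)=W_0(t_i)$, and again $\psi(t_i)\le\mu+\tau$. In this case

$$\psi(s)=\mathbb E\max\{M',(s/r)W_0(r)\}.$$

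This is continuous in $M'$ and is at least $M$ when $M'=M$. When $M'=-s$, it is at most $(s/r)(\mu+\tau)\le M$, by (11) and $\mu\ge-r$. Choose $M'$ so that $\psi(s)=M$.

In both cases, every $t\in I$ satisfies $\psi(t)=(t/t')\psi(t')$, where $t'$ is the least of $s,t_0,\dots,t_{K-1}$ that is at least $t$. Thus $\sup\psi=M$.

If $\mu+\zeta_j>M$ for some $j$, then every empirical minimizer lies in $\bigcup_iG_i$. Its deficit is at least $M-\mu-\tau\ge(1-3\eta)\tau\sqrt{2L}$. By (10) and independence, this event has probability at least $1-\exp(-Ke^{-(1-\eta)L})$. Finally, $K\ge(1+m)/(1+L)=e^{L-x}/(1+L)$, which yields the stated probability for large $n$. ■

The probability in Theorem 2 eventually exceeds $2e^{-x}$, and it tends to one if $x=o(L)$. Also $\tau(P\hat f)\sim\tau$ and $m(P\hat f)\sim m$. So the first square-root term in (6) is exact, on both sides of $s$.

Corollary 2 is exact as well. Take $\rho=0$, $x$ fixed, $r\ge c_1/n$, $s\le r/2$ and $M/\tau\to\infty$. The level $R=t_{K-1}\sim r$ is localizing, and (9) equals $(1+o(1))\tau\sqrt{2\log(M/\tau)}$. Suppose that this tolerance is multiplied by $1-4\eta$. Since $\psi\le\mu+\tau$ above $s$, the set $\{\psi\ge M-\epsilon\}$ then ends at $s$. Yet $P\hat f\ge r$ with probability tending to one. As $r/s$ may be arbitrarily large, a smaller tolerance can misjudge even the order of the risk.

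The term $\tau(s)\sqrt{2x}$ cannot be reduced either. Take $s=n^{-1/8}$, $M=n^{-1/4}$ and $L=x=\log n$. Lemma 4, applied at the level $s$, gives a class $G_0$ of height $M+\zeta_0$. Put $\mu'=M-(1-2\eta)\tau(s)\sqrt{2x}$ and $r=s\mu'$, and take the star hull of $G_0\cup G(-\mu',r)$. Since $M+\zeta_0\le1$, we have $W(r)=\mu'$ and $\sup\psi=\psi(s)=M$. By (10), with probability at least $e^{-(1-\eta)x}$ the minimizer has risk $r$, and hence deficit $(1-2\eta)\tau(s)\sqrt{2x}$. All other terms of (6) are of smaller order, because $\tau(r)=o(\tau(s))$ and $\log(1+m(r))=O(x)$.

## 5 Classes that are not star-shaped

We now drop star-shapedness and allow a penalty $\operatorname{pen}\ge0$. Following [7, 14], we replace slices by balls. Put $\mathcal R(f)=Pf+\operatorname{pen}(f)$, and let $\bar I$ be the set of $r$ for which $\bar F_r=\{f\in F:\mathcal R(f)\le r\}$ is nonempty. Define

$$\bar W(r)=\sup_{\bar F_r}(P-P_n)f-r,\qquad\bar\psi=\mathbb E\bar W,\qquad \bar M=\max\{0,\sup_{\bar I}\bar\psi\}.$$

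Let $\sigma$ be nondecreasing, with $\operatorname{var}f\le\sigma^2(r)$ on $\bar F_r$. Define $\bar\tau$ by (3), with $\bar M$ in place of $M$.

**Theorem 3.** *Fix $s\in\bar I$ and $x\ge1$, and put $\bar\ell(r)=\log\big(1+|\int_s^rdu/\bar\tau(u)|\big)$. With probability at least $1-2e^{-x}$, every $\rho$-approximate minimizer of $P_nf+\operatorname{pen}(f)$ satisfies (5), with $r=\mathcal R(\hat f)$ and with $\bar\psi,\bar\tau,\bar\ell$ in place of $\psi,\tau,\ell$.*

**Proof:** The integral is finite because $\bar\tau(u)\ge\sqrt{bu/n}$. Lemma 1 gives (4) for $\bar W$. Also

$$\bar W(\mathcal R(\hat f))\ge-P_n\hat f-\operatorname{pen}(\hat f)\ge\bar W(s)-\rho.$$

If $t\le r$ and $\int_t^rdu/\bar\tau(u)\le1$, then $r-t\le\bar\tau(r)$, since $\bar\tau$ is nondecreasing. As $\bar F_t\subset\bar F_r$, this gives $\bar W(r)\ge\bar W(t)-\bar\tau(r)$, which takes the place of Lemma 2. The proof of Theorem 1 now applies with the distance $|\int_t^r du/\bar\tau(u)|$, and with the test levels $r_j$ increasing to $\sup A'$. ■

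The quadratic second order margin condition of [14] reads

$$\bar\psi(s)-\bar\psi(r)\ge\kappa(\sqrt r-\sqrt s)^2\qquad(r\in\bar I).\tag{12}$$

Put $D=ns$. For $D\gg\log n$, and under an additional complexity assumption, Theorem 4.1 of [14] gives a relative error of order $(\log n/D)^{1/4}$. For identically distributed observations, we show that $D\to\infty$ suffices, and we find the exact rate.

**Theorem 4.** *Fix $b=1$, $B\ge1$ and $\kappa,\gamma>0$. Let $s\to0$ with $D=ns\to\infty$, and put*

$$v=\tfrac14\Big(\sqrt B+\sqrt{B+4(1+\gamma)}\Big)^2,\qquad w_D=\Big(\frac{v\log D}{2\kappa^2D}\Big)^{1/4}.$$

1. *Suppose that $\operatorname{var}f\le BPf$ on $F$, that $\bar M\le\gamma s$, and that (12) holds. With probability tending to one, every minimizer of $P_nf+\operatorname{pen}(f)$ satisfies*
$$\Big|\sqrt{\mathcal R(\hat f)/s}-1\Big|\le(1+o(1))\,w_D.$$
2. *If $\kappa\le\min\{1,\gamma\}$ and $\eta\in(0,1/4)$, there are finite classes satisfying these assumptions with $\operatorname{pen}=0$ for which, with probability tending to one, every empirical minimizer satisfies $\sqrt{P\hat f/s}-1\ge(1-2\eta)w_D$.*

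**Proof:** For the first part, apply Theorem 3 with $\sigma^2(r)=Br$ and $x=\log\log D$. Write $r=\mathcal R(\hat f)$ and $w=|\sqrt{r/s}-1|$, and let $C$ depend on $B,\kappa,\gamma$. Then $\bar\ell(r)\le\log(1+2w\sqrt D)$ and $\bar\tau(r)\le Cs(1+w)/\sqrt D$. So (12) gives

$$\kappa w^2\le C(1+w)\sqrt{y/D}+Cy/D,\qquad y=x+\log(1+2w\sqrt D).$$

If $w\ge1$, then $y\le Cw\log D$, and the right side is at most $Cw^2\sqrt{\log D/D}$. This is impossible for large $D$. Hence $w\le1$, and the same inequality gives $w\le C(\log D/D)^{1/4}$.

It follows that $\bar\ell(r)\le(\frac14+o(1))\log D$, and that $\bar\tau(r)$ and $\bar\tau(s)$ are at most $(1+o(1))s\sqrt{v/D}$. Inserting these estimates in (5), on the same event, gives $\kappa w^2\le(1+o(1))\sqrt{v\log D/(2D)}$, as required.

For the second part, apply Lemma 4 at the level $s$ with $\beta=1$, $M=\gamma s$ and $L=\frac14\log D$. Then $\tau\sim s\sqrt{v/D}$ and $\tau\sqrt{2L}\sim\kappa sw_D^2$. Choose

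$$\mu=M-(1-2\eta)\tau\sqrt{2L},\qquad K=\lceil D^{1/4}\rceil,\qquad t_j=s\big(1+(1-2\eta)w_D\big)^2+j\tau,$$

and note that $K\tau=o(sw_D)$. Let $F=\{0\}\cup G(-M,s)\cup\bigcup_jG_j$, so that $\bar\psi(s)=M$. We check (12) on four ranges.

- For $r<s$, the deficit $M-\bar\psi(r)$ is $\gamma s+r\ge\kappa s$.
- For $s\le r<t_0$, it is $r-s\ge(\sqrt r-\sqrt s)^2$.
- For $t_0\le r\le t_{K-1}$,
$$\bar W(r)=\max\Big\{-r,\ M-(r-s),\ \max_{t_j\le r}\big(\mu+\zeta_j-(r-t_j)\big)\Big\}.$$
The first two entries are at most $\mu$ for large $n$, so $\bar\psi(r)\le\mu+\tau$ by (10). The deficit is therefore at least $(1-2\eta-o(1))\kappa sw_D^2$, whereas $(\sqrt r-\sqrt s)^2\le((1-2\eta)^2+o(1))sw_D^2$.
- Beyond $t_{K-1}$, the deficit has slope $1$, and the right side of (12) has slope at most $\kappa\le1$.

Thus (12) holds and $\bar M=\gamma s$. Since $Ke^{-(1-\eta)L}\to\infty$, with probability tending to one some $\mu+\zeta_j$ exceeds $M$. Every empirical minimizer then has risk at least $t_0$. ■

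## 6 Discussion

Removing $r'$ can change the bound on the risk by a power of $n$. Let $b=B=\beta=1$, fix $x$, and put $s=D/n$ with $D$ a large constant. The star hull of $G(-s,s)\cup G(1/8,1/4)$ has

$$\psi(r)=r\quad(0<r\le s),\qquad\psi(r)=-r/2\quad(s<r\le1/4).$$

For every star-shaped Bernstein class with this profile, $r'\ge1/4$. The tolerance (1) therefore yields only $P\hat f=O(\sqrt{\log n/n})$. On the other hand, with $\rho=0$ the level $R=2s$ is localizing, and (9) is $O(\sqrt{D\log D}/n)$, which is less than $M=s$. Corollary 2 gives $P\hat f\le D/n$.

Our optimality statements are worst-case and asymptotic, and convexity or other structure can give better concentration [7, 14]. The two square-root terms in (6) are attained separately. We do not claim that their sum is attained when they are of the same order, and we have not optimized the constants in the remainder terms.
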